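# The eigenvalue in the spectral gap of random split graphs: limit laws and an unbinding transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bassler and Zia found that the spectrum of a random split graph has a gap between $-1$ and $0$, into which a single eigenvalue can enter. We determine the limit law of this eigenvalue when the clique has $n\to\infty$ vertices and the size of the independent set differs from $n$ by a constant. The i.i.d. cross-links are either Boolean with mean $q\in[n^{-1/2+\delta},1-\delta]$, or shifts of a fixed variable with finite moments. For a fixed nonzero mean, the eigenvalue lies at distance of order $1/n$ from $-1$ and obeys an explicit universal law. For Boolean links with $q=1/2$ and parts of equal size, the gap is empty with probability tending to $0.0455\ldots$. As the mean decreases, the eigenvalue detaches and has Gaussian fluctuations. For Boolean links it crosses the gap when $q$ is of order $n^{-1/3}$.

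## 1. Introduction

A perturbation of low rank can pull an eigenvalue out of the bulk spectrum of a random matrix. When this eigenvalue ends up far from the bulk, its position is determined by the limiting spectral density [1]. When it stays within a few level spacings of the bulk, it depends on individual eigenvalues and eigenvectors, and its distribution is harder to find.

In graph theory the interval $(-1,0)$ has a special role. Threshold graphs [2], and more generally cographs [3], have no adjacency eigenvalue there. Cographs are characterized by the property that none of their induced subgraphs has one [4].

Split graphs consist of an independent set of $m$ vertices, a clique of $n$ vertices, and arbitrary links between the two. Their adjacency matrices are

$$
A=\begin{pmatrix}0&X\\ X^T&uu^T-I\end{pmatrix},\tag{1}
$$

where $X$ is $m\times n$ and $u$ denotes an all-ones vector of the appropriate length.

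Bassler and Zia [5] studied (1) for $m=n$ and random $X$, motivated by networks of extreme introverts and extroverts. They obtained the bulk density and showed that it has a gap between $-1$ and $0$. By interlacing, they placed one eigenvalue in a random interval slightly larger than this gap. In their simulations this eigenvalue is bound to $0$ when the entries have mean zero, is bound to $-1$ when the mean is $1/2$, and is detached in between. They left open its location, its distribution, the universality of that distribution, and the existence of an unbinding transition. We know of no later work on these questions.

This paper answers them for the two ensembles defined in Section 2. Both bound phases are governed by one explicit family of densities, and the detached phase is Gaussian. The statement that the gap holds a single eigenvalue also needs a qualification. For $m=n$ and a fixed link probability $q\in(0,1)$, the interval $(-1,0)$ contains an eigenvalue with limiting probability $\operatorname{erf}(1/(q\sqrt2))<1$.

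The closest earlier results concern small singular values of matrices with centered entries. Edelman [6] found the law of the smallest one in the Gaussian case, and Tao and Vu [7] proved that it is universal. We use their idea of sampling a few columns and projecting out the others. Nguyen and Vu [8] showed, for symmetric subgaussian entries, that the normal to a random hyperplane has an asymptotically Gaussian overlap with a fixed vector. Here the entries may be neither centered nor symmetric, and the overlaps of $u$ with all the low singular vectors matter. Our Gaussian formula is a real counterpart of the law found by Fyodorov and Ossipov [9] for the local density of states in the complex chiral ensemble.

Section 2 states the theorem. It then treats a fixed $X$, Gaussian ensembles and general ensembles in turn, and ends with an application to chordal graphs. Section 3 lists open problems. The resolvent estimates are proved in the Appendix.

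## 2. Results

Let $n\to\infty$ with the integer $\nu=m-n+1$ fixed. The entries of $X$ are i.i.d., with mean $q=q(n)$ and variance $\sigma^2$. We consider two ensembles.

* **(A)** $X_{ij}=q+\sigma\xi_{ij}$, where $\sigma>0$ is fixed and $\xi_{ij}$ has a fixed law with mean $0$, variance $1$ and all moments finite.
* **(B)** $X_{ij}\in\{0,1\}$, with $n^{-1/2+\delta}\le q\le1-\delta$ for a fixed $\delta>0$. Here $\sigma^2=q(1-q)$.

Let $\lambda$ be the $(m+1)$-th largest eigenvalue of $A$. No other eigenvalue can lie in $(-1,0)$; see Lemma 3.

For $L>0$, let $H_\nu(L)$ be the first coordinate of a random point $(h,b)\in(0,\infty)^2$ with density

$$
f_{\nu,L}(h,b)=\frac{h^{(\nu-3)/2}\,b^{-(\nu+1)/2}\sqrt{h+b}}{2\sqrt{2\pi}}\;
e^{-\frac12\left(h+b+\frac{L^2}{h}+\frac{L^2}{b}\right)}
\Big[L I_\nu(2L)+\frac{L^2}{b}I_{\nu-1}(2L)\Big].\tag{2}
$$

Here $I_\nu$ is the modified Bessel function. Section 2.2 shows that (2) has total mass one. We write $\chi^2_j$ for a chi-square variable with $j$ degrees of freedom, and $\Rightarrow$ for convergence in law.

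**Theorem 1.** *In both ensembles the following hold.*

**(i) Bound to $-1$.** *If $q\to q_0\in\mathbb R\setminus\{0\}$, then for every $s>0$*

$$
\mathbb P\Big(\lambda>-1+\frac{\sigma^2s}{n}\Big)\to\mathbb P\big(H_\nu(\sqrt s)<q_0^{-2}\big).
$$

*Moreover, $\mathbb P(-1<\lambda<0)$ tends to $\mathbb P(\chi^2_\nu<q_0^{-2})$ if $\nu\ge1$, and to $1$ if $\nu\le0$.*

**(ii) Detached.** *Suppose that $q\to0$ and $nq^2/\sigma^2\to\infty$. Put*

$$
\omega=\frac{nq^4}{\sigma^2},\qquad \ell=\Big(q^2+\frac{\sigma^2}{nq^2}\Big)^{-1}.
$$

*Then $\mathbb P(-1<\lambda<0)\to1$ and*

$$
\frac{\sqrt\ell}{2}\Big(\ln\frac{-\lambda}{1+\lambda}-\ln\omega+\frac{\ell}{n}\Big)\Rightarrow\mathcal N(0,1).
$$

**(iii) Bound to $0$.** *If $nq^2/\sigma^2\to c\in[0,\infty)$, which can happen only in (A), then for every $s>0$*

$$
\mathbb P\Big(\lambda<-\frac{\sigma^2s}{n}\Big)\to\mathbb P\big((1+c)H_\nu(\sqrt s)>s\big).
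$$

*Moreover, $\mathbb P(-1<\lambda<0)$ tends to $1$ if $\nu\ge1$, and to $\mathbb P(\chi^2_{1-\nu}<1+c)$ if $\nu\le0$.*

Every bounded sequence $q$ has a subsequence in one of these cases. The setting of [5] is $\nu=1$. Part (ii) locates the crossing of the gap. For fixed $\alpha>0$ it gives:

| Ensemble | Mean $q$ | Limit of $\lambda$ | Order of fluctuations |
|---|---|---|---|
| (A) | $\alpha n^{-1/4}$ | $-\alpha^4/(\alpha^4+\sigma^2)$ | $n^{-1/4}$ |
| (B) | $\alpha n^{-1/3}$ | $-\alpha^3/(\alpha^3+1)$ | $n^{-1/3}$ |

Since every fixed $\nu$ is allowed, the theorem also applies to uniformly chosen graphs.

**Corollary 2.** *Choose a labelled split graph, or a labelled chordal graph, uniformly at random on $N$ vertices. As $N\to\infty$ with fixed parity, the probability that it has no eigenvalue in $(-1,0)$ tends to*

$$
\frac{\sum_{a\ge0}2^{-a^2/4}\,\mathbb P(\chi^2_{a+1}>4)}{\sum_{a\in\mathbb Z}2^{-a^2/4}},
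$$

*where both sums are restricted to $a\equiv N \pmod 2$. This equals $0.0996\ldots$ for even $N$ and $0.0978\ldots$ for odd $N$.*

### 2.1 A fixed $X$

Write $X=\sigma(G+p\,uu^T)$ with $p=q/\sigma$, and define

$$
F(L)=\min_{u^Tv=1}\Big\{|(G+p\,uu^T)v|^2+\frac{L^2}{n}|v|^2\Big\}.\tag{3}
$$

The following lemma is a variational form of the secular equation in [5].

**Lemma 3.** *Only $\lambda$ can lie in $(-1,0)$. For $0<t<1$, put $L_t=\sqrt{nt(1-t)}/\sigma$. Then $\lambda+t$ has the same sign as $t-\sigma^2F(L_t)$.*

*Proof.* The Schur complement of the block $tI_m$ in $A+t$ is

$$
uu^T-t^{-1}\big(X^TX+t(1-t)\big).
$$

It is negative definite on $u^\perp$, so it has at least $n-1$ negative eigenvalues. Testing it on vectors with $u^Tv=1$ shows that its largest eigenvalue has the sign of $t-\sigma^2F(L_t)$. Thus $A+t$ has $m$ positive eigenvalues, $n-1$ negative ones, and one more with this sign. ∎

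We next express $F$ through a resolvent. For later use, allow $G$ to have any size $n_1\times n_2$. Put $W=G/\sqrt n$, $\eta=L/n$, and

$$
S=\begin{pmatrix}0&W\\-W^T&0\end{pmatrix},\qquad
R=(\eta+S)^{-1}=\begin{pmatrix}\eta(\eta^2+WW^T)^{-1}&-W(\eta^2+W^TW)^{-1}\\ (\eta^2+W^TW)^{-1}W^T&\eta(\eta^2+W^TW)^{-1}\end{pmatrix}.\tag{4}
$$

The index $i$ runs over the first block and $j$ over the second. Let $e$ and $e'$ be the normalized all-ones vectors of these two blocks, and write $R_{xy}=x^TRy$.

For $(n_1,n_2)=(m,n)$, the number $F(L)$ is the minimum of $|Ww+p\sqrt m\,e|^2+\eta^2|w|^2$ subject to $e'^Tw=1$. Without the constraint, the minimum is $mp^2\eta R_{ee}$, attained at a point $w_0$ with $e'^Tw_0=-p\sqrt m R_{e'e}$. The constraint adds $(1-e'^Tw_0)^2/e'^T(\eta^2+W^TW)^{-1}e'$. Hence

$$
F(L)=\eta\Big[mp^2R_{ee}+\frac{(1+p\sqrt m\,R_{e'e})^2}{R_{e'e'}}\Big].\tag{5}
$$

For any $n_1,n_2$, the same computation with $p=0$ and the Sherman–Morrison formula give, respectively,

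$$
\min_{u^Tv=1}|Gv|^2\le\frac{n\,\eta}{n_2R_{e'e'}},\qquad
\Big[\eta^2\big(\eta^2+W^T(I-ee^T)W\big)^{-1}\Big]_{jj}=\eta\Big(R_{jj}+\frac{R_{je}^2}{R_{ee}}\Big).\tag{6}
$$

### 2.2 Gaussian ensembles

Let $x\in\mathbb R^N$ and $Z\in\mathbb R^{N\times d}$ have independent standard Gaussian entries, with $N=d+\nu$. For $z>0$ define

$$
H_{N,d}(z)=\min_w\{|x+Zw|^2+z|w|^2\}=z\,x^T(ZZ^T+z)^{-1}x.\tag{7}
$$

Write $(d)_l$ for the falling factorial, set $1/j!=0$ for $j<0$, and put

$$
T_\mu=\sum_{l\ge0}\frac{(d-1)_l\,z^l}{l!\,(l+\mu)!},\qquad U=1+\frac zh+\frac zb .
$$

**Proposition 4.** *(a) The variable $H_{N,d}(z)$ has the law of $h$ under the probability density*

$$
\frac{(N-1)!\,z^{(\nu+1)/2}}{2^{(N+d)/2}\,\Gamma(\frac N2)\Gamma(\frac d2)}\;
\frac{h^{(\nu-3)/2}\sqrt{h+b}}{b^{(\nu+1)/2}\,U^{(N-1)/2}}\;
e^{-\frac12\left(h+b+\frac{zb}{h}\right)}\Big[T_\nu+\frac{T_{\nu-1}}{bU}\Big].\tag{8}
$$

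*(b) Fix $\nu$, let $d\to\infty$ and $L^2=o(d)$, and put $H=H_{d+\nu,d}(L^2/d)$.*

* *If $L\to L_0\in(0,\infty)$, then $H\Rightarrow H_\nu(L_0)$.*
* *If $L\to\infty$, then $\sqrt L\,\ln(H/L)\Rightarrow\mathcal N(0,1)$.*
* *If $L\to0$, then $H\Rightarrow\chi^2_\nu$ for $\nu\ge1$, and $L^2/H\Rightarrow\chi^2_{1-\nu}$ for $\nu\le0$.*

*The statements for $L\to\infty$ and $L\to0$ also hold with $H_\nu(L)$ in place of $H$.*

*Proof.* (a) Given $Z$, substitute $r=z(ZZ^T+z)^{-1}x$. Then $x=r+Zv$ with $v=Z^Tr/z$, and the Jacobian is $z^{-d}\det(z+Z^TZ)$.

Rotate so that $r=(\sqrt\rho,0,\dots,0)^T$. Let $a^T$ be the first row of $Z$, let $\tau=|a|^2$, and let $Z'$ consist of the other rows. Put

$$
h=x^Tr=\rho(1+\tau/z),\qquad b=h\tau/z .
$$

Then $h=H_{N,d}(z)$, $v=\sqrt\rho\,a/z$ and $|x|^2=h+b+|Z'v|^2$. The density of $(\rho,\tau)$ is therefore

$$
\frac{\rho^{N/2-1}\tau^{d/2-1}e^{-(h+b+\tau)/2}}{2^{(N+d)/2}\,\Gamma(\frac N2)\Gamma(\frac d2)\,z^d}\;
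\mathbb E_{Z'}\Big[e^{-|Z'v|^2/2}\det(z+aa^T+Z'^TZ')\Big].
$$

Take $a$ along the first axis. The exponential weight produces a factor $(1+|v|^2)^{-(N-1)/2}$ and changes the variance in the first column of $Z'$ to $(1+|v|^2)^{-1}$.

Now expand the determinant in principal minors of $Z'^TZ'$. For unit variances, a minor of order $j$ has mean $(N-1)_j$, by the Cauchy–Binet formula. Separating the minors according to whether they contain the first index, the expectation becomes

$$
\frac{(N-1)!}{(1+|v|^2)^{(N-1)/2}}\Big[(z+\tau)T_\nu+\frac{T_{\nu-1}}{1+|v|^2}\Big].
$$

Formula (8) follows on substituting

$$
\rho=\frac{h^2}{h+b},\qquad \tau=\frac{zb}{h},\qquad d\rho\,d\tau=\frac{z\,dh\,db}{h+b},\qquad 1+|v|^2=\frac{Uhb}{z(h+b)} .
$$

(b) By the duplication formula for $\Gamma$, the first fraction in (8) is $(1+o(1))L^{\nu+1}/(2\sqrt{2\pi})$. We have $1-l^2/d\le(d-1)_l/d^l\le1$. Also, $l(l+\mu)$ has mean $L^2$ under weights proportional to $L^{2l}/(l!(l+\mu)!)$. It follows that

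$$
T_\mu=L^{-\mu}I_\mu(2L)\big(1+O((1+L^2)/d)\big).
$$

So the ratio of (8) to (2) tends to $1$ whenever

$$
L^2/h+L^2/b=o(\sqrt d)\qquad\text{and}\qquad zb/h\to0 .\tag{9}
$$

Suppose $L\to L_0$. For each fixed $j$ and large $d$, we have $U^{-(N-1)/2}\le C_j(1+1/h+1/b)^{-j}$. Dominated convergence shows that (8) tends to $f_{\nu,L_0}$ in $L^1$. In particular, (2) has mass one.

In the variables $\phi=\ln(h/L)$ and $\theta=\ln(b/L)$, the density (2) reads

$$
\frac{L^{3/2}}{2\sqrt{2\pi}}\,e^{(\nu-1)(\phi-\theta)/2}\sqrt{e^\phi+e^\theta}\;e^{-L\cosh\phi-L\cosh\theta}\big[I_\nu(2L)+e^{-\theta}I_{\nu-1}(2L)\big].\tag{10}
$$

As $L\to\infty$, we have $I_\mu(2L)\sim e^{2L}/\sqrt{4\pi L}$. Hence the density of $\sqrt L(\phi,\theta)$ tends pointwise to the standard Gaussian density on $\mathbb R^2$.

As $L\to0$ with $\nu\ge1$, we use $I_\mu(2L)\sim L^\mu/\mu!$ for $\mu\ge0$. The density of $(h,b')=(h,L^2/b)$ then tends pointwise to

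$$
\frac{h^{\nu/2-1}e^{-h/2}\;b'^{(\nu-1)/2}e^{-b'/2}}{2\sqrt{2\pi}\,(\nu-1)!}.
$$

This is the joint density of independent $\chi^2_\nu$ and $\chi^2_{\nu+1}$ variables. The case $\nu\le0$ follows because (10) is invariant under $(\phi,\theta,\nu)\mapsto(-\phi,-\theta,1-\nu)$.

Condition (9) holds in each of these scalings. Scheffé's lemma therefore gives the stated limits for both (2) and (8). ∎

*Remark.* For Gaussian $X$ this gives the law of $\lambda$ in the gap exactly, for all $m,n\ge2$ and every mean. In (3), write $v=u/n+v'$ with $v'\perp u$. The vector $pu+Gu/n$ is independent of the restriction of $G$ to $u^\perp$. Rotating it onto the first axis and taking a Schur complement gives, with $z=L^2/n$,

$$
F(L)\overset{d}{=}\frac zn\Big(1+\frac{Y}{z+H_{n-1,m-1}(z)}\Big).
$$

Here $Y$ is an independent noncentral chi-square variable with $m$ degrees of freedom and noncentrality $mnp^2$.

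### 2.3 General ensembles, including Boolean ones

The entries of $G$ are i.i.d. with mean $0$ and variance $1$. They satisfy

$$
\mathbb E|G_{ij}|^r\le C_rK^{r-2}\qquad(r=2,3,\dots),\tag{11}
$$

with $K=1$ in (A) and $K=1/\sigma$ in (B).

We write $Y\prec Y'$, or $Y=O_\prec(Y')$, if for all $\epsilon,D>0$ we have $\mathbb P(|Y|>n^\epsilon Y')\le n^{-D}$ for large $n$, uniformly in any indices. Let $g$ be the positive root of $g(\eta+g)=1$, so that $\ln g=-\operatorname{arsinh}(\eta/2)$. Let $\mathcal Y$ consist of $e$, $e'$ and the coordinate vectors.

The first ingredient covers large $L$. It is proved in the Appendix.

**Proposition 5.** *Fix $\epsilon>0$ and assume (11). Suppose that*

$$
1\le K\le n^{1/4-\epsilon},\qquad n^\epsilon K^2\le L\le n,\qquad n_1,n_2=n+O(L^{1/4}).
$$

*(a) For $x,y\in\mathcal Y$, we have $R_{xy}-g\,x^Ty\prec\Psi$, where $\Psi=L^{-1/2}+Kn^{-1/2}$.*

*(b) If also $L=O(n/K^2)$ and $L\le n^{1-\epsilon}$, then $\sqrt L\,(R_{ee}-g)\Rightarrow\mathcal N(0,1)$.*

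We also need two standard tools. First, for a row or column $w$ of $W$ and deterministic $b$ and $B$,

$$
b^Tw\prec\frac{K}{\sqrt n}\max_l|b_l|+\frac{|b|}{\sqrt n},\qquad
w^TBw-\frac{\operatorname{tr}B}{n}\prec\frac{K}{\sqrt n}\max_{l,l'}|B_{ll'}|+\frac{\|B\|_{\rm HS}}{n}.\tag{12}
$$

These are the bounds of [10, Lemma 3.8]. Under (11) they follow from Rosenthal's inequality. One applies it once to the linear form, once to the diagonal part of the quadratic form, and twice, after decoupling, to the off-diagonal part.

The second tool is Yurinskii's coupling [11, Chapter 10]. Let $\Sigma$ be a sum of independent centered vectors $\zeta_l\in\mathbb R^D$. For $\varepsilon>0$ put $\beta=D\varepsilon^{-3}\sum_l\mathbb E|\zeta_l|^3$. Then $\Sigma$ can be coupled to a centered Gaussian vector $Z$ with the same covariance so that

$$
\mathbb P(|\Sigma-Z|>3\varepsilon)\le C\beta\,(1+|\ln\beta|/D),\tag{13}
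$$

where $C$ is an absolute constant.

The next proposition covers small $L$. Its error is multiplicative, and $L$ may tend to zero at any rate. This is what gives access to the endpoints of the gap.

**Proposition 6.** *Let $\gamma=10^{-3}$ and $k=\lceil n^{12\gamma}\rceil$. Suppose that (11) holds with $1\le K\le n^\gamma$. Let $p\in\mathbb R$ and $0<L\le n^\gamma$ depend arbitrarily on $n$. Then $F(L)$ can be coupled to a variable $H$ with the law of $H_{k+\nu,k}(L^2/k)$ so that, with probability tending to one,*

$$
F(L)=\big(p^2+1/n\big)\,H\,\big(1+O(n^{-\gamma})\big).
$$

*Proof.* Put $L_*=n^{4\gamma}$. In this proof, $\simeq$ means equality up to a factor $1+O(n^{-\gamma})$, on an event whose probability tends to one. Steps 1–3 hold simultaneously for all $0<L\le L_*$.

*Step 1: moving the penalty onto $k$ coordinates.* Let $\tilde X=G+p\,uu^T$ and

$$
M=\big(I+nL_*^{-2}\tilde X^T\tilde X\big)^{-1}.
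$$

We have $\tilde X^T\tilde X\succeq G^T(I-ee^T)G$. Hence (6) and Proposition 5 at $L_*$ give $M_{jj}\prec L_*/n$.

Choose a uniform $k$-subset $J$ of the columns, independently of $G$. Let $\Lambda$ be diagonal, with $\Lambda_{jj}=(n/k)\mathbf 1_{j\in J}-1$. These entries are centered, have variance at most $n/k$, and are negatively correlated. Therefore

$$
\mathbb E_J\|M^{1/2}\Lambda M^{1/2}\|_{\rm HS}^2=\sum_{j,l}M_{jl}^2\,\mathbb E[\Lambda_{jj}\Lambda_{ll}]\le\frac nk\sum_jM_{jj}^2\prec\frac{L_*^2}{k}\le n^{-4\gamma}.
$$

The columns are exchangeable, so we may take $J=\{1,\dots,k\}$. With probability tending to one, $|v^T\Lambda v|\le n^{-\gamma}v^TM^{-1}v$ for every $v$. For $L\le L_*$ this implies

$$
\frac{L^2}{n}|v^T\Lambda v|\le n^{-\gamma}\Big(|\tilde Xv|^2+\frac{L^2}{n}|v|^2\Big).
$$

Writing $w$ for the first $k$ coordinates of $v$, we obtain

$$
F(L)\simeq\min_{u^Tv=1}\Big\{|\tilde Xv|^2+\frac{L^2}{k}|w|^2\Big\}.\tag{14}
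$$

*Step 2: eliminating the other coordinates.* Write $G=(G_1,G_2)$, where $G_1$ has $k$ columns. Let $\bar c$ be the average of the columns of $G_2$. Let $\Pi$ be the orthogonal projection onto $(G_2u^\perp)^\perp$. Write $\Pi=VV^T$, where $V$ has orthonormal columns and depends only on $G_2$.

When $u^Tv=1$,

$$
\tilde Xv=pu+\bar c+(G_1-\bar c\,u^T)w+G_2v',
$$

where $v'$ ranges freely over $u^\perp$. Minimizing over $v'$ turns (14) into

$$
F(L)\simeq\min_w\Big\{|y+Bw|^2+\frac{L^2}{k}|w|^2\Big\},\qquad y=V^T(pu+\bar c),\quad B=V^T(G_1-\bar c\,u^T).\tag{15}
$$

Apply Proposition 5 to $G_2$, with $k^4$ in place of $L$. For $W=G_2/\sqrt n$ we have

$$
\Pi\preceq\eta^2\big(\eta^2+W(I-e'e'^T)W^T\big)^{-1},\qquad |\Pi\bar c|^2=\min_{u^Tv=1}|G_2v|^2 .
$$

So (6) and its transposed version give

$$
\Pi_{ii}\prec k^4/n,\qquad |V^T\bar c|^2\prec k^4/n .\tag{16}
$$

We also need the rank of $\Pi$. Fix a column $c$ of $G_2$, and let $\Pi'$ project onto the orthogonal complement of the other columns of $G_2$. Its rank $r$ is at least $k+\nu$. Proposition 5, applied to those other columns, gives $\Pi'_{ii}\le\eta R_{ii}\prec k^4/n$. By (12),

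$$
c^T\Pi'c=r+O_\prec(\sqrt r).
$$

Since $r$ is at least a positive power of $n$, a union bound shows that the columns of $G_2$ are linearly independent with probability tending to one. In that case $\Pi$ has rank exactly $k+\nu$.

*Step 3: Gaussian approximation.* Condition on a matrix $G_2$ for which $\Pi$ has this rank and the quantities in (16) are at most $k^5/n$. The matrix $V^TG_1$ is a sum of independent vectors in dimension $D=k(k+\nu)$, one for each entry of $G_1$. Its covariance is the identity. The third moments sum to at most

$$
CKk\sum_i\Pi_{ii}^{3/2}\le C'k^{11/2}n^{-1/2}.
$$

Apply (13) with $\varepsilon=n^{-1/10}$, for which $\beta=O(k^{15/2}n^{-1/5})\to0$. We obtain a standard Gaussian $(k+\nu)\times k$ matrix $Z$, independent of $G_2$. Since $\|V^T\bar c\,u^T\|\le k^3n^{-1/2}$, with probability tending to one

$$
\|B-Z\|\le4n^{-1/10}.
$$

On the event where (15) holds, $y\ne0$ because $F(L)>0$. Let $x$ have the direction of $y$, or any fixed direction if $y=0$, and an independent squared length $\chi^2_{k+\nu}$. Define

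$$
H(L)=\min_w\Big\{|x+Zw|^2+\frac{L^2}{k}|w|^2\Big\}.
$$

An independent Haar rotation on the left makes $(x,Z)$ a standard Gaussian matrix. It changes neither $H(L)$ nor any singular value. Thus $H(L)$ has the law of $H_{k+\nu,k}(L^2/k)$.

A Gaussian matrix with both dimensions $k+O(1)$ has smallest singular value at least $k^{-3}$, with probability tending to one. To see this, orient it to have at least as many rows as columns. Each column is then at distance at least $k^{-2}$ from the span of the others, except with probability $O(k^{-2})$.

Put $\varepsilon'=4n^{-1/10}k^3=O(n^{-\gamma})$.

* If $\nu\ge1$, apply the singular value bound to $(x,Z)$. It gives $|(B-Z)w|\le\varepsilon'|x+Zw|$ for all $w$. Use this in the first expression in (7).
* If $\nu\le0$, apply it to $Z^T$. It gives $|(B-Z)^Tv|\le\varepsilon'|Z^Tv|$ for all $v$. Use this in the second expression in (7).

In both cases, replacing $B$ by $Z$ costs a factor $1+O(\varepsilon')$. Since (15) is homogeneous in $y$,

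$$
F(L)\simeq\frac{|y|^2}{|x|^2}\,H(L)\qquad(0<L\le L_*).\tag{17}
$$

*Step 4: the constant.* The prefactor in (17) does not depend on $L$, so we can evaluate it at $L_*$. Formula (5) and Proposition 5(a), with $\Psi=O(n^{-2\gamma})$, give $F(L_*)\simeq(p^2+1/n)L_*$. Since $L_*^2=o(k)$, Proposition 4(b) gives $H(L_*)\simeq L_*$. Hence $|y|^2/|x|^2\simeq p^2+1/n$. ∎

### 2.4 The three regimes

*Proof of Theorem 1.* (i) Take $t=1-\sigma^2s/n$, so that $L_t\to\sqrt s$. By Propositions 4 and 6,

$$
\sigma^2F(L_t)\Rightarrow q_0^2H_\nu(\sqrt s).
$$

The limit has a density, so Lemma 3 gives the first assertion. Letting $s\to\infty$ and using Proposition 4(b) shows that $\mathbb P(\lambda\ge0)\to0$.

Next choose $t=t(n)<1$ so close to $1$ that $L_t\to0$ and $\mathbb P(-1<\lambda\le-t)\le1/n$. The same propositions show that $\sigma^2F(L_t)$ converges in law to $q_0^2\chi^2_\nu$ if $\nu\ge1$, and to $0$ if $\nu\le0$. Lemma 3 gives the limit of $\mathbb P(\lambda>-1)$.

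(iii) If $t\to0$ with $L_t$ bounded, then $t/\sigma^2=(1+o(1))L_t^2/n$. By Lemma 3 and Proposition 6, outside an event of probability $o(1)$, the inequality $\lambda<-t$ is equivalent to

$$
(1+c+o(1))\,H>L_t^2 .
$$

Taking $t=\sigma^2s/n$ proves the first assertion. Letting $s\to\infty$ shows that $\mathbb P(\lambda\le-1)\to0$. Finally, choose $t>0$ so small that $L_t\to0$ and $\mathbb P(-t\le\lambda<0)\le1/n$. The last case of Proposition 4(b) gives the limit of $\mathbb P(\lambda<0)$.

(ii) Here $\ell\to\infty$ and $np^2\ge\ell$. In (A), $\ell=O(\sqrt n)$. In (B), $\ell\asymp\min(q^{-2},nq)$ and $K^2\asymp1/q$. In both ensembles, therefore,

$$
\ell=O(n^{2/3}),\qquad \ell=O(n/K^2).\tag{18}
$$

Fix $x\in\mathbb R$ and define $t\in(0,1)$ by

$$
\ln\frac{t}{1-t}=\ln\omega-\frac\ell n+\frac{2x}{\sqrt\ell}.
$$

At $t_0=\omega/(1+\omega)$ one has $L_{t_0}=\ell$. Hence $L:=L_t\sim\ell$. By Lemma 3, $\lambda<-t$ exactly when

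$$
Q:=\sqrt\ell\,\Big(\ln\frac{F(L)}{p^2L}+\frac{\ell}{2n}\Big)>x .
$$

It suffices to prove $Q\Rightarrow\mathcal N(0,1)$. This also gives $\mathbb P(-1<\lambda<0)\to1$, because $t\in(0,1)$ for every $x$. After passing to subsequences, there are two cases.

Suppose $\ell\le n^\gamma/2$. In (B), this forces $q^{-2}\asymp\ell$, because $nq\ge\sqrt n$. So $K=O(\ell^{1/4})$ in both ensembles, and Proposition 6 applies. With probability tending to one,

$$
\ln\frac{F(L)}{p^2L}=\ln\frac HL+O(1/\ell).
$$

The claim follows from Proposition 4(b), since $\ell^{3/2}/n\to0$.

Suppose $\ell>n^\gamma/2$. In (B),

$$
K^2/\ell\asymp\max\big(q,\ 1/(nq^2)\big)=O(n^{-\gamma/2}+n^{-2\delta}).
$$

Together with (18), this shows that both parts of Proposition 5 apply, with $\Psi\asymp\ell^{-1/2}$. They also apply in (A), where $K=1$. Formula (5) gives

$$
\frac{F(L)}{p^2L}=R_{ee}+O_\prec(1/\ell).
$$

By (18), $\ln g=-\ell/(2n)+o(\ell^{-1/2})$. The claim follows from Proposition 5(b). ∎

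### 2.5 Uniformly chosen split and chordal graphs

*Proof of Corollary 2.* Consider pairs consisting of a graph on $N$ labelled vertices and a partition of it into a clique and an independent set. With $m+n=N$ and $a=m-n$, the number of pairs with clique size $n$ is

$$
\binom Nn2^{mn}=\binom Nn2^{(N^2-a^2)/4}.
$$

The ratio of $\binom Nn$ to the central binomial coefficient is at most one, and tends to one for fixed $a$. For a uniform pair, $a$ therefore converges in law to the distribution with weights $2^{-a^2/4}$ on $a\equiv N \pmod 2$. Given the partition, the graph belongs to ensemble (B) with $q=1/2$ and $\nu=a+1$. Theorem 1(i) gives the stated limit for uniform pairs.

A clique and an independent set share at most one vertex. So a second partition requires either a clique vertex with at most one cross-link, or an independent vertex with at least $n-1$ cross-links. This has probability $o(1)$. Graphs with a unique partition thus account for almost all pairs, and hence for almost all split graphs. This proves the claim for split graphs.

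Every split graph is chordal. Bender, Richmond and Wormald [12] proved that the proportion of labelled chordal graphs that are split tends to one. The claim for chordal graphs follows. ∎

## 3. Summary and outlook

In ensembles (A) and (B), with $m-n$ fixed, the limit law of the gap eigenvalue depends on the entries only through their mean and variance. Both bound phases are described by the density (2). The eigenvalue is detached when $q\to0$ and $nq^2/\sigma^2\to\infty$. It is then close to $-\omega/(1+\omega)$, where $\omega=nq^4/\sigma^2$, and has Gaussian fluctuations.

Several cases remain open. We have not treated Boolean links with $q\le n^{-1/2+o(1)}$ or $q\to1$, nor a growing difference $m-n$. The lower bound on $q$ comes from the cumulant estimates in the Appendix, and the methods of [13] may relax it. Our proof also needs independent links. It does not cover the correlated stationary state of the introvert–extrovert dynamics that motivated [5].

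## Appendix. Proof of Proposition 5

We adapt the local-law methods of [10, 14, 15] to the resolvent (4). Isotropic estimates for sparse symmetric matrices are proved in [13].

The diagonal blocks of $R$ are positive definite, and its off-diagonal blocks are negative transposes of each other. Also $\|R\|\le1/\eta$, and the Ward identity holds:

$$
|Ry|^2=|R^Ty|^2=R_{yy}/\eta .\tag{19}
$$

### A.1 Induction on the scale

Let $1\le\Gamma\le n^{\epsilon/4}$. Suppose that, at the given $L$,

$$
R_{yy}\prec\Gamma\qquad(y\in\mathcal Y)\tag{20}
$$

for all dimensions $n+O(L^{1/4})$. Thus (20) also holds after deleting a bounded number of rows and columns. Put $\psi=\Gamma\Psi$. The hypotheses imply $K\psi\le2n^{-\epsilon/4}$. In A.2–A.4 we deduce from (20) that

$$
R_{xy}-g\,x^Ty\prec\psi\qquad(x,y\in\mathcal Y).\tag{21}
$$

This is enough for part (a). Indeed, (21) gives (20) with $\Gamma=1$, and a second application gives (a) at $L$. Since $\eta R_{yy}$ increases with $\eta$, (20) then holds with $\Gamma=n^{\epsilon/4}$ on $[n^{-\epsilon/4}L,L]$. At $L=n$, (20) is trivial. Every admissible $L$ is reached in a bounded number of steps.

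### A.2 Entries with a coordinate index

Put

$$
\bar g=\frac1n\sum_jR_{jj},\qquad \bar g'=\frac1n\sum_iR_{ii}=\bar g+\frac{n_1-n_2}{L}.
$$

For an index $x$, let $R^{(x)}$ be the resolvent with that index deleted, and let $w$ be the corresponding row or column of $W$. Schur's formula gives $1/R_{xx}=\eta+w^TR^{(x)}w$. This involves only the diagonal block opposite to $x$. The entries of that block are $O_\prec(\Gamma)$. By interlacing, the deletion changes its trace by at most $1/\eta$. Hence (12) and (19) give

$$
1/R_{xx}=\eta+\bar g+O_\prec(\psi).
$$

Multiply by the positive number $R_{xx}$ and sum over the second block. This yields $\bar g(\eta+\bar g+O_\prec(\psi))=n_2/n$. Since $\bar g>0$, we get $\bar g=g+O_\prec(\psi)$, and then $R_{xx}=g+O_\prec(\psi)$.

For $y\in\mathcal Y$, block inversion gives

$$
R_{xy}=R_{xx}\Big(y_x-\sum_lS_{xl}R^{(x)}_{ly}\Big).
$$

If $x$ and $y$ are in opposite blocks, then $l$ and $y$ are in the same block, so $R^{(x)}_{ly}\prec\Gamma$. By (12) and (19), the sum is $O_\prec(\psi)$. If $x$ and $y$ are in the same block, the case just proved applies to the minor and gives $R^{(x)}_{ly}\prec\psi$. The sum is again $O_\prec(\psi)$. This proves (21) whenever one of the two vectors is a coordinate vector.

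### A.3 The trace

Write $\partial=\partial/\partial W_{ij}$. We use the identities

$$
\eta R_{iy}+\sum_jW_{ij}R_{jy}=y_i,\qquad \partial R_{xy}=-R_{xi}R_{jy}+R_{xj}R_{iy},\tag{22}
$$

and the cumulant expansion [15, Lemma 2.4]

$$
\mathbb E[W_{ij}\varphi]=\sum_{r=1}^{r_0}\frac{\kappa_{r+1}}{r!}\,\mathbb E[\partial^r\varphi]+\text{remainder}.\tag{23}
$$

The cumulants of $W_{ij}$ satisfy $\kappa_2=1/n$ and $|\kappa_{r+1}|\le C_rn^{-1}(K/\sqrt n)^{r-1}$. Conditionally on the other entries, and for any $t>0$, the remainder is at most a constant times

$$
\mathbb E|W_{ij}|^{r_0+2}\sup_{|w|\le t}|\varphi^{(r_0+1)}(w)|+\Big(\mathbb E\big[|W_{ij}|^{2r_0+4}\mathbf 1_{|W_{ij}|>t}\big]\Big)^{1/2}\sup_w|\varphi^{(r_0+1)}(w)| .
$$

Below, $\varphi$ is a polynomial of fixed degree in resolvent entries. Take $t=n^{-1/5}$. By (11) and $\|R\|\le n$, the second term is smaller than every power of $1/n$.

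For the first term, the resolvent identity shows that the four entries of $R$ indexed by $\{i,j\}$ remain $O_\prec(1)$ as $W_{ij}$ ranges over $[-t,t]$. Differentiation creates only a bounded number of factors of any other kind. So the supremum is $O_\prec(n^C)$, with $C$ independent of $r_0$. The remainder is therefore negligible for large $r_0$, and we omit it.

By (22),

$$
D:=(\eta+\bar g)\bar g'-\frac{n_1}{n}=\bar g\bar g'-\frac1n\sum_{i,j}W_{ij}R_{ji}.
$$

By (19) and Cauchy–Schwarz, $\partial^rD\prec1/L\le\psi^2$ for every $r\ge1$. For odd $s$, expand $\mathbb E D^{s+1}$ using (23) with $\varphi=R_{ji}D^s$. After summation over $i,j$, a term of order $r$ carries the weight $(K/\sqrt n)^{r-1}\le\psi^{r-1}$. Let $a$ be the number of factors $D$ that are differentiated. The coefficient of $D^{s-a}$ is bounded as follows.

* For $r=1$ and $a=0$, use $\partial R_{ji}=R_{ii}R_{jj}-R_{ji}^2$. The first part cancels $\bar g\bar g'$, and the second gives $O_\prec(\psi^2)$.
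* For $r=a=1$, the coefficient is $O_\prec(\psi^3)$.
* For $r\ge2$ and $a=0$, it is $O_\prec(\psi^2)$. When $r=2$, this uses that every monomial of $\partial^2R_{ji}$ contains $R_{ji}$.
* For $r\ge2$ and $a\ge1$, it is $O_\prec(\psi^{1+2a})$.

Consequently

$$
\mathbb E D^{s+1}\prec\sum_{a=0}^s\psi^{3(a+1)/2}\,\mathbb E|D|^{s-a}.
$$

Hölder's and Markov's inequalities give $D\prec\psi^{3/2}$. Both $\bar g'-\bar g$ and $n_1/n-1$ are $O(L^{-3/4})$, so

$$
\bar g-g\prec\psi^{3/2}.\tag{24}
$$

### A.4 The all-ones vectors

Let $y\in\{e,e'\}$ and $\Delta=R_{ey}-g\,e^Ty$. By (22),

$$
\frac{\Delta}{g}=gR_{ey}-\frac1{\sqrt{n_1}}\sum_{i,j}W_{ij}R_{jy}.
$$

Multiply by $\Delta^s$, where $s\ge0$ is an integer, and apply (23). By A.2, $\partial^rR_{jy}\prec\psi$ for $r\ge0$, and $\partial^r\Delta\prec\psi^2$ for $r\ge1$. A term of order $r$ now carries the weight $\sqrt n\,(K/\sqrt n)^{r-1}$. This equals $K$ for $r=2$ and is at most $K\psi$ for $r\ge3$. There are four kinds of terms.

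1. Let $r=1$, with the derivative on $R_{jy}$. Together with $gR_{ey}\Delta^s$, this gives
$$
\Big[(g-\bar g)R_{ey}+\frac1n\sum_jR_{je}R_{jy}\Big]\Delta^s .
$$
By (24), the bracket is $O_\prec(\psi^{3/2}(1+|\Delta|))$.

2. Let $r=1$, with the derivative on $\Delta^s$. This gives $s\mathcal V\Delta^{s-1}$, where
$$
\mathcal V=\frac1n\Big[R_{ee}\sum_jR_{jy}^2+R_{ey}\sum_jR_{je}R_{jy}\Big].
$$
By (19) and (20), $\mathcal V\prec\psi^2(1+|\Delta|)$.

3. Let $r=2$, with both derivatives on $R_{jy}$. By (22),
$$
\partial^2R_{jy}=-2R_{ii}R_{jj}R_{jy}+O_\prec(\psi^2)=-2g^2R_{jy}+O_\prec(\psi^2).
$$
Since $\sum_jR_{jy}=\sqrt{n_2}\,R_{e'y}$, the coefficient of $\Delta^s$ is $O_\prec(Kn^{-1/2}|R_{e'y}|+K\psi^2)$.

4. In every other term, with $a$ factors $\Delta$ differentiated, the coefficient of $\Delta^{s-a}$ is $O_\prec(K\psi^{a+2})$.

Altogether,

$$
g^{-1}\mathbb E\Delta^{s+1}=s\,\mathbb E[\mathcal V\Delta^{s-1}]+\mathbb E\,\mathcal E,\tag{25}
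$$

where

$$
\mathcal E\prec\Big(\psi^{3/2}(1+|\Delta|)+\frac{K}{\sqrt n}|R_{e'y}|\Big)|\Delta|^s+K\psi\sum_{a=0}^s\psi^{a+1}|\Delta|^{s-a}.
$$

First take $y=e'$ and $s$ odd. By (20), $Kn^{-1/2}R_{e'e'}\prec\psi$. The term $\psi^{3/2}|\Delta|^{s+1}$ can be absorbed into the left side of (25). Hölder's and Markov's inequalities then give $R_{ee'}\prec\psi$.

With this bound available, the same argument for $y=e$ gives $R_{ee}-g\prec\psi$. Transposing $G$ gives $R_{e'e'}-g\prec\psi$. This completes the proof of (21), and hence of part (a).

### A.5 Gaussian fluctuations

For part (b), take $y=e$ and $\Gamma=1$. Then $\psi\asymp L^{-1/2}$ and $\eta\le n^{-\epsilon}$.

The function $\vartheta(z)=z\,e^T(z+WW^T)^{-1}e$ is concave. By (4),

$$
\vartheta(\eta^2)=\eta R_{ee},\qquad \vartheta'(\eta^2)=\sum_jR_{je}^2 .
$$

Put $\tau=(\psi+\eta)^{1/2}$. Part (a) gives $\vartheta(z)=\sqrt z\,(1+O_\prec(\tau^2))$ at $z=\eta^2$ and at $z=\eta^2(1\pm\tau)$. The derivative at $\eta^2$ lies between the two difference quotients, so $\vartheta'(\eta^2)=(1+O_\prec(\tau))/(2\eta)$. Hence

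$$
L\mathcal V=2\eta R_{ee}\,\vartheta'(\eta^2)=1+O_\prec(\tau).
$$

Let $Y=\sqrt L\,\Delta$. By part (a), $Y\prec1$ and $R_{e'e}\prec\psi$. Since $K\psi\le2n^{-\epsilon/4}$, equation (25) becomes

$$
\mathbb E Y^{s+1}=s\,\mathbb E Y^{s-1}+o(1)\qquad(s=0,1,2,\dots),
$$

where the first term on the right is absent for $s=0$. All moments of $Y$ therefore converge to those of $\mathcal N(0,1)$, which proves (b). ∎
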